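\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hg}{\widehat{g}}

\begin{document}

\begin{center}
{\Large\sc Consistency of empirical risk minimization for the MAPE with
dependent observations: exact conditions and rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf R\'esum\'e.} Pour des observations $\beta$-m\'elangeantes \`a vitesse
polynomiale, nous donnons des conditions de croissance n\'ecessaires et
suffisantes pour que la minimisation de l'erreur relative moyenne empirique
soit consistante, en probabilit\'e ou presque s\^urement. Hors d'un cas
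critique, nous obtenons aussi la vitesse minimax.
\smallskip

{\bf Keywords.} MAPE, consistency, absolute regularity, minimax rates
\bigskip

{\bf Abstract.} Empirical risk minimization for the Mean Absolute Percentage
Error is known to be consistent when the data are independent, the target is
bounded away from zero, and the VC-dimension $v_n$ and the bound $B_n$ of the
models satisfy $v_nB_n^2\log B_n=o(n)$. We remove independence and determine
the cost of doing so. Let the $\beta$-mixing coefficients be $O(k^{-r})$, let
$\PP(|Y|<y)=O(y^s)$ with $s>1$, and put $\theta=(1+1/r)/(1-1/s)$. Consistency
in probability is guaranteed if and only if $v_nB_n^\theta=o(n)$. Almost sure
consistency is guaranteed if and only if an explicit series condition also
holds. For $\theta\ne2$, the excess risk is of order
$(v_nB_n^\theta/n)^{1/\max(2,\theta)}$, and no estimator does better in the
worst case.

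\section{Introduction}

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary sequence in
$\mathcal X\times\mathbb R$, where $\mathcal X$ is a Euclidean space, and let
$Z=(X,Y)$ have its marginal law $P$. The Mean Absolute Percentage Error (MAPE)
assigns to a model $g:\mathcal X\to\mathbb R$ the loss
\[
l_g(x,y)=\frac{|g(x)-y|}{|y|},
\]
where $0/0=1$ and $a/0=\infty$ for $a>0$. The risk and the empirical risk are
\[
L(g)=\E\, l_g(Z),\qquad \hL_n(g)=\frac1n\sum_{t=1}^n l_g(Z_t).
\]
We write $L^*_G$ for the infimum of $L$ over a class $G$, and $L^*$ for its
infimum over all measurable functions. Note that $L^*\le L(0)=1$.

Empirical risk minimization (ERM) selects a minimizer $\hg_n$ of $\hL_n$ in a
class $G_n$. De Myttenaere, Le Grand and Rossi \cite{MLR} (see also
\cite[Theorem 2]{MGLR}) show that $L(\hg_n)\to L^*$ almost surely for
independent data with $|Y|\ge\lambda>0$, under the growth condition
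\begin{equation}\label{eq:old}
v_nB_n^2\log B_n=o(n).
\end{equation}
Here $B_n$ bounds the models and $v_n$ is the VC-dimension of their losses.
The MAPE, however, is widely used in forecasting, where the observations are
dependent. We determine how fast the classes may grow in that situation, and
how fast the risk then converges.

\section{Practical resolution}

As observed in \cite{MLR}, $\hg_n$ is a median regression with weights
$1/|Y_t|$. We study this estimator as it stands, computed from all $n$
observations. The blocks, gaps and truncations used below occur only in the
proofs. For the user, dependence changes only the permissible size of $G_n$.

\section{Theoretical considerations}

Fix $r>0$, $s\in(1,\infty]$, $c_0\ge1$ and $\lambda>0$. Let $\beta(k)$ be the
supremum over $t$ of the total variation distance between the joint law of
$((Z_u)_{u\le t},(Z_u)_{u\ge t+k})$ and the product of its two marginals. We
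assume that
\begin{equation}\label{eq:H}
\beta(k)\le c_0k^{-r}\quad(k\ge1),\qquad
\PP(|Y|<y)\le (y/\lambda)^s\quad(0<y<\lambda).
\end{equation}
For $s=\infty$ the second condition means $|Y|\ge\lambda$. Independent data
satisfy the first for every $r$. Dividing $Y$ and the models by $\lambda$ does
not change the loss, so we take $\lambda=1$. Put
\[
s'=\frac1{1-1/s},\qquad \theta=s'\Bigl(1+\frac1r\Bigr).
\]

Let $V(G)$ be the VC-dimension of the sets $\{(x,y,t):t\le l_g(x,y)\}$,
$g\in G$. Fix nondecreasing sequences of integers $v_n\ge2$ and of reals
$B_n\ge2$, both tending to infinity. We call $(G_n)$ \emph{admissible} if
\begin{itemize}
\item $G_n\subset G_{n+1}$, and $\bigcup_nG_n$ is dense in $L^1(\mu)$ for
every probability $\mu$ on $\mathcal X$;
\item $V(G_n)\le v_n$, and $\|g\|_\infty\le B_n$ for $g\in G_n$.
\end{itemize}
This is the setting of \cite{MLR,MGLR}. As usual, minimizers are assumed to
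exist and be measurable, and classes to be pointwise separable.

\begin{theorem}\label{th:cons}
Let $w_n=n/B_n^\theta$.
\begin{enumerate}
\item[(i)] $L(\hg_n)\to L^*$ in probability for every stationary sequence
satisfying \eqref{eq:H} and every admissible $(G_n)$ if and only if
\begin{equation}\label{eq:A}
v_nB_n^\theta=o(n).
\end{equation}
\item[(ii)] The same statement holds with almost sure convergence if and only
if \eqref{eq:A} holds and
\begin{equation}\label{eq:B}
\sum_{j\ge1}\exp(-c\,w_{2^j})<\infty\quad\text{for every }c>0.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:B} holds if $w_n/\log\log n\to\infty$ and fails if
$w_n=O(\log\log n)$. The two modes of convergence therefore have different
thresholds.

\begin{cor}
If $1/r+2/s\le1$, then \eqref{eq:old} implies almost sure consistency under
\eqref{eq:H}. If $1/r+2/s>1$, it does not even imply consistency in
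probability.
\end{cor}

\begin{proof}
The inequality $1/r+2/s\le1$ means $\theta\le2$, and then \eqref{eq:old}
implies \eqref{eq:A}. It also implies $w_n/\log n\to\infty$, because
$w_n\ge\sqrt n$ when $B_n\le n^{1/4}$, and $\log n\le4\log B_n$ otherwise. If
$\theta>2$, the sequences $v_n=2+\lceil\log n\rceil$ and $B_n=2n^{1/\theta}$
satisfy \eqref{eq:old} but not \eqref{eq:A}.
\end{proof}

In particular, the theorem of \cite{MLR} remains true when independence is
replaced by $\beta(k)=O(1/k)$, and no smaller power of $k$ will do. The next
result gives the rate.

\begin{theorem}\label{th:rate}
Let $v\ge2$ be an integer, let $B\ge2$, and suppose $\tau=vB^\theta/n\le1$.
Consider classes $G$ bounded by $B$, with $0\in G$ and $V(G)\le v$. Let
$\gamma=1/\max(2,\theta)$ if $\theta\ne2$, and let $\gamma\in(0,1/2)$ be
arbitrary if $\theta=2$.
\begin{enumerate}
\item[(i)] For every such class and every stationary sequence satisfying
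\eqref{eq:H}, ERM over $G$ satisfies
\[
\E\min\{1,L(\hg_n)-L_G^*\}\le C\tau^\gamma.
\]
\item[(ii)] There is such a class with the following property. For every
estimator $\widetilde g_n$, with values in $G$ or not, some stationary
sequence satisfying \eqref{eq:H} gives
\[
\E\min\{1,L(\widetilde g_n)-L_G^*\}\ge c\,\tau^{1/\max(2,\theta)}.
\]
\end{enumerate}
The constants $C,c>0$ depend only on $r,s,c_0,\gamma$.
\end{theorem}

The bounds match in $n$, $v$ and $B$, except at $\theta=2$, where an
arbitrarily small gap in the exponent remains. For example, if $|Y|\ge1$ and
$r>1$, the minimax rate is $(vB^{1+1/r}/n)^{1/2}$. Dependence thus affects the
leading term even when the mixing coefficients are summable.

\paragraph{Earlier work.}
For a fixed class, uniform laws of large numbers under $\beta$-mixing are
proved by Nobel and Dembo \cite{ND}, rates by Yu \cite{Yu}, and uniform
central limit theorems by Arcones and Yu \cite{AY}. The curve $1/r+2/s=1$ is
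the familiar boundary in such central limit theorems. Blocking gives risk
bounds for forecasting in \cite{MSS} and for least squares in \cite{BG}. Deb
and Mukherjee \cite{DM} prove localized maximal inequalities under bracketing
conditions; the exponent $r/(1+r)$ used below appears there and in \cite{Yu}.

For $s=\infty$, the usual argument with a single block length leads to the
sufficient condition $v_nB_n^\theta\log B_n=o(n)$. To reach a condition that
is also necessary, we remove the dependence one scale at a time. At each scale
we cover the class only on the few observations that the coupling has changed.
The Cantor-like arrangement of the blocks is borrowed from Bryc and Dembo
\cite{BD} and Merlev\`ede, Peligrad and Rio \cite{MPR}. Our lower bounds use
long stays in rare states, as do the examples of Doukhan, Massart and Rio
\cite{DMR}.

\medskip
Section~\ref{sec:cov} controls sums of independent random measures by covering
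numbers. Section~\ref{sec:vc} deduces a uniform law for mixing data in terms
of the VC-dimension. Section~\ref{sec:cons} proves the positive statements,
and Section~\ref{sec:opt} their converses. We write $\nu f=\int f\,d\nu$, and
$P_I$ for the empirical measure of $(Z_t)_{t\in I}$, with
$P_n=P_{\{1,\dots,n\}}$. The constants $C,c$ may change from line to line.

\subsection{$L_1$ covering numbers}\label{sec:cov}

In this section and the next, $\mathcal F$ is a class of $[0,1]$-valued
functions whose subgraphs have VC-dimension at most $v$, with $v\ge2$. By
\cite[Theorem 9.4]{GKKW}, for every probability $Q$ and every $\epsilon>0$,
\begin{equation}\label{eq:cover}
\log\mathcal N(\epsilon,\mathcal F,L_1(Q))\le Cv\log(e+1/\epsilon).
\end{equation}
The following lemma adapts a standard local inequality (see \cite{GK}) to
random measures. What matters is that its logarithm involves their expected
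total mass, and not their number.

\begin{lemma}\label{lem:meas}
Let $\nu_1,\dots,\nu_N$ be independent random positive measures, each of mass
at most $k$, and let $\nu=\sum_i\nu_i$. Suppose that $\E\nu1\le\mu$ and
$\sup_{f\in\mathcal F}\E\nu f\le q$, with $q>0$. Then, with
$\Lambda=\log(e+\mu/q)$,
\[
\E\sup_{f\in\mathcal F}|\nu f-\E\nu f|
\le C\bigl(\sqrt{kvq\Lambda}+kv\Lambda\bigr).
\]
\end{lemma}

\begin{proof}
By homogeneity take $k=1$. Let $D$ be the left side, $M=\nu1$ and
$R=\sup_f\nu f$, so that $\E R\le q+D$. Symmetrization with independent signs
$\sigma_i$ gives $D\le2\E\sup_f|\sum_i\sigma_i\nu_if|$. We have
$\sum_i(\nu_if-\nu_if')^2\le\nu|f-f'|$ and $\sum_i(\nu_if)^2\le R$. Condition
on the measures. Dudley's entropy bound and \eqref{eq:cover}, with $Q=\nu/M$,
give
\[
\E_\sigma\sup_f\Bigl|\sum_i\sigma_i\nu_if\Bigr|
\le C\int_0^{\sqrt R}\!\sqrt{v\log(e+M/t^2)}\,dt
\le C\sqrt{vR\log(e+M/R)}.
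\]
The function $(R,M)\mapsto R\log(e+M/R)$, extended by zero at $R=0$, is
jointly concave and nondecreasing in each variable. Jensen's inequality yields
$D\le C\sqrt{v(q+D)\Lambda}$, and the claim follows.
\end{proof}

\subsection{VC-dimension}\label{sec:vc}

We use Berbee's lemma \cite{Berbee} in the form of \cite[Lemma 2.10]{BG}.
Given random elements $V_1,\dots,V_N$ of Polish spaces, there are, on an
enlarged probability space, independent $V_1^*=V_1,V_2^*,\dots,V_N^*$ such
that $V_i^*$ has the law of $V_i$, and $\PP(V_i^*\ne V_i)$ is at most the
$\beta$-coefficient between $(V_1,\dots,V_{i-1})$ and $V_i$.

The two propositions below do not need stationarity. They hold for any
$Z_1,\dots,Z_n$ with common law $P$ that satisfy \eqref{eq:H}. Set $a=0$ if
$r<1$ and $a=(1-1/r)/2$ if $r>1$. If $r=1$, fix any $a\in(0,1/2)$.

\begin{prop}\label{prop:local}
Let $v\le n$ and $\rho=(v/n)^{r/(1+r)}$. If $p\ge\rho$ and
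$\sup_{f\in\mathcal F}Pf\le p$, then
\[
\E\sup_{f\in\mathcal F}|P_nf-Pf|\le C\rho\,(p/\rho)^a,
\]
where $C$ depends only on $r,c_0,a$.
\end{prop}

\begin{proof}
We may assume $p\le1$. Let $K$ be the power of two in
$[\rho^{-1/r},2\rho^{-1/r})$. Then $vK/n\le2\rho$ and $K^{-r}\le\rho$.
Throughout the proof, $k$ runs over $1,2,4,\dots,K$.

\emph{Step 1: the blocks.} Choose $k_0\in[1,K]$ and $\kappa>0$ as follows.
\begin{itemize}
\item If $r<1$, take $k_0=K$ and $\kappa$ such that $r(1+\kappa)<1$.
\item If $r>1$, take $k_0=p^{-1/r}$ and $\kappa$ such that $r(1-\kappa)>1$.
\item If $r=1$, take $k_0=1/p$ and $\kappa=2a$.
\end{itemize}
Put $\delta_k=\min(k/k_0,k_0/k)^\kappa$ and $d_k=\lceil k\delta_k\rceil$.
Define
\[
I_1=\{1\},\qquad I_{2k}=I_k\cup(I_k+\max I_k+d_k-1).
\]
Thus $|I_k|=k$, and the two halves of $I_{2k}$ are at distance $d_k$. We have
$\max I_{2k}/(2k)\le\max I_k/k+\delta_k/2$ and $\sum_k\delta_k\le C$. Hence
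$M:=K+\max I_K\le CK$.

If $n<4M$, then $\rho\ge c$ and there is nothing to prove. Otherwise let
$N=\lfloor n/M\rfloor-1$ and $I=\bigcup_{i=0}^{N-1}(I_K+iM)$, so that
$|I|=NK\ge cn$. The sets $I+u$, $0\le u<M$, lie in $\{1,\dots,n\}$, and each
integer in $[M,NM]$ belongs to exactly $K$ of them. So $M^{-1}\sum_uP_{I+u}$
is within $3M/n\le C\rho$ of $P_n$ in total variation. It is therefore enough
to prove the bound for each $P_{I+u}$.

\emph{Step 2: successive couplings.} By Berbee's lemma, replace the $N$ blocks
of $I+u$ by independent blocks with the same laws. This changes the expected
supremum by at most $\beta(K)\le c_0\rho$. Let $S_K$ be the counting measure
of the resulting $NK$ observations.

Suppose that $S_{2k}$ is the counting measure of $NK/(2k)$ independent blocks,
each distributed as the data on a translate of $I_{2k}$. Apply Berbee's lemma
to the two halves of each block, with independent randomization in different
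blocks. This produces $NK/k$ independent blocks, each distributed as the data
on a translate of $I_k$. Let $S_k$ be their counting measure. First halves are
unchanged, and each second half is changed with probability at most
\[
\beta(d_k)\le b_k:=c_0(k\delta_k)^{-r}.
\]
If block $i$ is changed, let $\nu_i$ and $\nu_i^*$ be the counting measures of
its old and new second halves. Otherwise let both be zero. The old and new
halves have the same law, so $\E\nu_i=\E\nu_i^*$ and
\[
S_{2k}-S_k=\sum_i(\nu_i-\E\nu_i)-\sum_i(\nu_i^*-\E\nu_i^*).
\]
Lemma~\ref{lem:meas} applies to each sum, with $\mu=NKb_k$ and
$q=NK\min(p,b_k)$. It gives $(NK)^{-1}\E\sup_f|S_{2k}f-S_kf|\le Ce_k$, where
\[
e_k=\sqrt{\frac{vk}{n}\min(p,b_k)\Lambda_k}+\frac{vk}{n}\Lambda_k,
\qquad \Lambda_k=\log(e+b_k/p).
\]
The last measure $S_1$ consists of $NK$ independent observations. Since
$b_1\ge1$, the same lemma gives $\E\sup_f|S_1f/(NK)-Pf|\le Ce_1$.

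\emph{Step 3: summation.} It remains to bound $\sum_ke_k$. In all cases
$k_0^{-r}\le p$, and
\[
b_k=c_0k_0^{-r}\times
\begin{cases}(k_0/k)^{r(1+\kappa)}&\text{if }k\le k_0,\\
(k_0/k)^{r(1-\kappa)}&\text{if }k>k_0.\end{cases}
\]
Hence $\Lambda_k\le C(1+\log_+(k_0/k))\le C(1+\log(K/k))$. The second terms of
the $e_k$ therefore sum to at most $CvK/n\le C\rho$.

If $r<1$, we use $\min(p,b_k)\le b_k$. The first terms then sum to at most
\[
C\rho\sum_k(k/K)^{(1-r(1+\kappa))/2}\sqrt{\Lambda_k}\le C\rho.
\]
If $r\ge1$, they sum to at most
\[
C\sqrt{\frac{vk_0p}{n}}\Bigl(\sum_{k\le k_0}\sqrt{\frac{k}{k_0}\Lambda_k}
+\sum_{k>k_0}(k/k_0)^{(1-r(1-\kappa))/2}\Bigr).
\]
Here $\sqrt{vk_0p/n}=\rho(p/\rho)^{(1-1/r)/2}$. The expression in parentheses
is bounded if $r>1$, and is at most $C(K/k_0)^a\le C(p/\rho)^a$ if $r=1$.
\end{proof}

We now turn to the MAPE. For a class $G$ bounded by $B\ge2$, put
\[
p=B^{-s'},\qquad T=2/p,\qquad U(x,y)=1+B/|y|.
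\]
Then $l_g\le U$ for all $g\in G$. If $s=\infty$, then $U\le T$ almost surely.
If $s<\infty$, then $(Bp)^s=p$, and so for $z\ge1$
\begin{equation}\label{eq:tail}
P(U>zT)\le\PP(|Y|<Bp/z)\le pz^{-s},\qquad P(U-zT)_+\le Cz^{1-s}.
\end{equation}

\begin{prop}\label{prop:ulln}
Let $G$ be bounded by $B\ge2$, with $V(G)\le v$ and $\tau=vB^\theta/n\le1$.
With $\gamma$ as in Theorem~\ref{th:rate},
\[
\E\Delta\le C\tau^\gamma,\qquad\text{where}\quad
\Delta=\sup_{g\in G}\frac{|\hL_n(g)-L(g)|}{1+L(g)}.
\]
\end{prop}

\begin{proof}
Put $\xi=\rho/p=\tau^{r/(1+r)}\le1$, so that $T\rho=2\xi$. We cut the loss
into layers. Each layer is a fixed continuous nondecreasing function of $l_g$,
so its subgraphs have VC-dimension at most $v$.

For the bottom layer $\min(l_g,T)$, split $G$ according to
$2^{m-1}\le1+L(g)<2^m$, $m\ge1$. On the $m$th part, $\min(l_g,T)/T$ has mean
at most $2^mp$. By Proposition~\ref{prop:local}, this layer contributes to
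$\E\Delta$ at most
\[
C\sum_{m\ge1}2^{-m}T\rho\,(2^m/\xi)^a\le C\xi^{1-a}.
\]
If $s=\infty$ there is no other layer. Otherwise, let $H\ge0$ be the least
integer with $2^{-Hs}\le\xi$, so that $2^H\le2\xi^{-1/s}$. For $0\le h<H$,
consider the layer $\min\{(l_g-2^hT)_+,2^hT\}$. After division by $2^hT$, its
mean is at most $p2^{-hs}$ by \eqref{eq:tail}, and $p2^{-hs}\ge\rho$.
Proposition~\ref{prop:local} bounds its contribution by
$C\xi^{1-a}2^{h(1-as)}$. The remainder $(l_g-2^HT)_+$ contributes at most
$2P(U-2^HT)_+\le C\xi^{1-1/s}$. Summing,
\[
\E\Delta\le C\bigl(\xi^{1-a}+\xi^{1-1/s}\bigr),
\]
with an extra factor $\log(e/\xi)$ when $s<\infty$ and $as=1$.

Now $\xi^{1-1/s}=\tau^{1/\theta}$. If $r<1$, this term dominates and
$\theta>2$. If $r>1$, then $\xi^{1-a}=\tau^{1/2}$, and $as=1$ exactly when
$\theta=2$; the logarithm is then absorbed because $\gamma<1/2$. If $r=1$ and
$s<\infty$, then $\theta>2$ and we choose $a<1/s$. If $r=1$ and $s=\infty$,
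then $\theta=2$ and we choose $a\le1-2\gamma$.
\end{proof}

\subsection{Consistency}\label{sec:cons}

\begin{proof}[Proof of Theorem~\ref{th:rate}(i)]
For $g\in G$, the inequality $\hL_n(\hg_n)\le\hL_n(g)$ gives
$L(\hg_n)-L(g)\le\Delta(2+L(\hg_n)+L(g))$. Hence
\begin{equation}\label{eq:oracle}
L(\hg_n)-L_G^*\le4\Delta(1+L_G^*)\qquad\text{whenever }\Delta\le1/2.
\end{equation}
If $0\in G$, then $L_G^*\le1$, so $\min\{1,L(\hg_n)-L_G^*\}\le8\Delta$ in all
cases. Apply Proposition~\ref{prop:ulln}.
\end{proof}

\begin{proof}[Sufficiency in Theorem~\ref{th:cons}(i)]
Since $s>1$, the measure $\mu(A)=\E(\mathbf 1_A(X)/|Y|)$ is finite. Every $g$
of finite risk belongs to $L^1(\mu)$, and
$|L(g)-L(g')|\le\|g-g'\|_{L^1(\mu)}$. By admissibility, $L^*_{G_n}\to L^*$.
Proposition~\ref{prop:ulln} and \eqref{eq:oracle} complete the proof.
\end{proof}

Almost sure convergence needs a summable bound on the probability that some
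risk is underestimated. Because the loss is nonnegative, we can discard the
parts of the sample where the coupling goes badly. We also use Talagrand's
inequality in the following form \cite{Massart}. Let $D$ be the supremum, over
a class of $[0,b]$-valued functions of variance at most $\sigma^2$, of the
absolute difference between the mean and the average over $N$ i.i.d.\
observations. Then for $t>0$
\begin{equation}\label{eq:tal}
\PP\bigl\{D>2\E D+C(\sigma\sqrt{t/N}+bt/N)\bigr\}\le e^{-t}.
\end{equation}

\begin{proof}[Sufficiency in Theorem~\ref{th:cons}(ii)]
Fix $\epsilon\in(0,1/14)$. Constants may now depend on $\epsilon$, and $n$ is
large. Note that $w_n\to\infty$ by \eqref{eq:A}. By \eqref{eq:tail}, there is
a constant $z\ge1$ such that $T'=2zB_n^{s'}$ satisfies
$P(U-T')_+\le\epsilon$. For $g\in G_n$, put
\[
f_g=\frac{\min(l_g,T')}{1+L(g)},\qquad\text{so that}\qquad
\frac{L(g)}{1+L(g)}-\epsilon\le Pf_g\le1 .
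\]

\emph{Step 1: a subsample.} Let $\delta=e^{-3/\epsilon}$ and
$K=\lceil(c_0T'/(\epsilon\delta))^{1/r}\rceil$. Then
$\beta(K)\le\epsilon\delta/T'$ and $n/(KT')\ge cw_n$. For a constant $c_1>0$
chosen below, put
\[
m=\lceil\min(c_1w_n,\log n)\rceil,\qquad
N_0=\lfloor\epsilon n/(4mK)\rfloor .
\]
Since $T'\to\infty$, we have $N_0\to\infty$ and $KN_0\ge\epsilon n/(8m)$.

A \emph{group} consists of $N_0$ blocks of $K$ consecutive times, each
followed by $K$ unused times. Starting at time $1$, lay out $m$ groups, each
followed by $2KN_0$ further unused times. The union $I$ of all the blocks lies
in $[1,\epsilon n]$. We claim that, outside an event of probability at most
$q_n=2e^{-2m}+n^{-r/2}$,
\begin{equation}\label{eq:pattern}
P_If_g\ge Pf_g-9\epsilon\qquad\text{for all }g\in G_n.
\end{equation}

By Berbee's lemma we may suppose that the groups are independent, at a cost in
probability of $m\beta(2KN_0)\le Cm^{1+r}n^{-r}\le n^{-r/2}$. Apply the lemma
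again, independently within each group, to obtain $mN_0$ i.i.d.\ blocks. Call
a group \emph{bad} if more than a fraction $\epsilon/T'$ of its blocks have
been changed. By Markov's inequality, each group is bad with probability at
most $\delta$. These events are independent, so the probability that at least
$\epsilon m$ groups are bad is at most $2^m\delta^{\epsilon m}\le e^{-2m}$.

Fix a deterministic set $\Gamma$ of at least $m/2$ groups, and concatenate
their $N=|\Gamma|N_0$ independent blocks. The resulting sequence has length
$NK\ge\epsilon n/16$ and marginal law $P$. It satisfies \eqref{eq:H}, since
its past and future share at most one block. Let $P^*_\Gamma$ be its empirical
measure and $D_\Gamma=\sup_g|P^*_\Gamma f_g-Pf_g|$.
Proposition~\ref{prop:ulln} and \eqref{eq:A} give
\[
\E D_\Gamma\le o(1)+2P(U-T')_+\le3\epsilon .
\]
The average of $f_g$ over one block lies in $[0,T']$ and has mean at most $1$,
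hence variance at most $T'$. By \eqref{eq:tal},
\[
\PP(D_\Gamma>7\epsilon)\le e^{-cN/T'}\le e^{-c_2w_n},
\]
where $c_2$ does not depend on $c_1$. Take $c_1=c_2/4$. Then
$D_\Gamma\le7\epsilon$ holds for all such $\Gamma$ at once, outside an event
of probability at most $2^me^{-c_2w_n}\le e^{-2m}$.

Now let $\Gamma$ be the set of groups that are not bad. Restoring their
original blocks changes $P_\Gamma^*f_g$ by at most $\epsilon$. The other
groups contribute nonnegative terms. Hence
$P_If_g\ge(1-\epsilon)(Pf_g-8\epsilon)_+$, which proves \eqref{eq:pattern}.

\emph{Step 2: the whole sample.} Call a shift $u\in\{0,\dots,n-1\}$
\emph{good} if \eqref{eq:pattern} holds for $I+u$. By stationarity and
Markov's inequality, with probability at least $1-q_n/\epsilon$ all but at
most $\epsilon n$ shifts are good. On this event, let $n/2\le n'\le n$. At
least $n'-2\epsilon n\ge(1-4\epsilon)n'$ good shifts satisfy
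$I+u\subset[1,n']$. Each time belongs to at most $|I|$ of these sets, so
\[
n'P_{n'}f_g\ge(1-4\epsilon)n'(Pf_g-9\epsilon)_+\ge n'(Pf_g-13\epsilon).
\]
Consequently
\begin{equation}\label{eq:lower}
\hL_{n'}(g)\ge L(g)-14\epsilon(1+L(g))
\qquad(g\in G_n,\ n/2\le n'\le n).
\end{equation}
By \eqref{eq:B}, $\sum_jq_{2^j}<\infty$. Almost surely, \eqref{eq:lower}
therefore holds for all large $n=2^j$. It applies to $g=\hg_{n'}$ because the
classes are nested.

A $\beta$-mixing sequence is ergodic. The ergodic theorem, applied to
countably many models of $\bigcup_nG_n$ whose risks tend to $L^*$, gives
$\limsup_n\hL_n(\hg_n)\le L^*$ almost surely. Thus
$(1-14\epsilon)\limsup_nL(\hg_n)\le L^*+14\epsilon$ almost surely, and we let
$\epsilon\to0$ along a sequence.
\end{proof}

\subsection{Optimality}\label{sec:opt}

Both lower bounds use the same process. Take a countable set of
\emph{labels}, identified with distinct nonzero points of $\mathcal X$. Label
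$j$ has a mass $\pi_j\ge0$ and an integer duration $k_j\ge1$, with
$\pi=\sum_j\pi_j\le1/2$. At each time $t\in\mathbb Z$, a Poisson number of
\emph{marks} with label $j$ is born. These numbers have mean $\pi_j/k_j$ and
are independent over $(t,j)$. A mark born at $t$ is \emph{active} at times
$t,\dots,t+k_j-1$.

At a given time, no mark is active with probability $e^{-\pi}\ge1/2$. There is
exactly one active mark, and its label is $j$, with probability
$e^{-\pi}\pi_j$. Let $Z_t$ be a fixed function of the labels of the marks
active at $t$ and of the $t$th term of an independent i.i.d.\ sequence. Then
$(Z_t)$ is stationary, and
\begin{equation}\label{eq:marks}
\beta(k)\le2\sum_{j:\,k_j>k}\pi_j .
\end{equation}
Indeed, deleting the marks born up to time $0$ makes $(Z_t)_{t\ge k}$
independent of the original $(Z_t)_{t\le0}$, and changes it with probability
at most $\sum_{k_j>k}\pi_j$.

\begin{proof}[Necessity in Theorem~\ref{th:cons}]
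We shall choose $\eta\in(0,1/4]$, integers $J_i\ge1$, and times
$n_1<n_2<\cdots$ with $v_{n_1}\ge10$ and $B_{n_{i+1}}^{s'}\ge2B_{n_i}^{s'}$.

\emph{The process.} Put
\[
p_i=\eta B_{n_i}^{-s'},\qquad k_i=\lceil(4p_i)^{-1/r}\rceil,\qquad
y_i=(2p_i)^{1/s}\le1 .
\]
Level $i$ consists of $J_i$ labels, each of mass $p_i/J_i$ and duration $k_i$.
If exactly one mark is active at $t$, let $X_t$ be its label. Otherwise let
$X_t=0$. Let $Y_t=\phi(X_t)$, where $\phi=y_i$ on level $i$ and $\phi=1$
elsewhere. Then $L^*=0$. Since $p_{i+1}\le p_i/2$, we have, for $k\ge1$ and
$y<1$,
\[
\beta(k)\le2\sum_{4p_i<k^{-r}}p_i\le k^{-r},\qquad
\PP(Y<y)\le\sum_{y_i<y}p_i\le y^s .
\]
So \eqref{eq:H} holds.

Call a label of level $i$ \emph{absent} if none of its marks is active during
$1,\dots,n_i$. These events are independent over all labels, and each has
probability
\begin{equation}\label{eq:absent}
\exp\Bigl(-\frac{(n_i+k_i-1)p_i}{k_iJ_i}\Bigr)
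\ge\frac12\exp\Bigl(-\frac{\eta\,w_{n_i}}{J_i}\Bigr).
\end{equation}

\emph{The classes.} Let $h_1=0,h_2,\dots$ enumerate the functions $h$ with
$h(0)\ne1$ that are finite rational combinations of indicators of bounded
rational boxes. They approximate every continuous function of compact support
uniformly, so they are dense in $L^1(\mu)$ for every probability $\mu$. For a
subset $A$ of level $i$, define
\[
g_{i,A}=B_{n_i}\ \text{on }A,\qquad
g_{i,A}(0)=1-\frac{\delta_i}{1+|A|},\qquad
g_{i,A}=\phi\ \text{elsewhere}.
\]
Let $G_n$ consist of the $g_{i,A}$ with $n_i\le n$, and of the $h_j$ with
$j\le v_n$ and $\|h_j\|_\infty\le B_n$. Choose $\delta_i\in(0,1/n_i)$
recursively, smaller than $|g(0)-1|$ for each of the finitely many
$g\in G_{n_i}$ that are not of level $i$.

The classes are nested, $G_n$ is bounded by $B_n$, and the union is dense.
Since $2^{v_n}+v_n<2^{v_n+1}$, they are admissible provided that
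\begin{equation}\label{eq:patterns}
\text{the $g_{i,A}$ in $G_n$ induce at most $2^{v_n}$ patterns on any
$v_n+1$ points $(x,y,t)$.}
\end{equation}

\emph{The minimizer.} Almost surely, for large $i$, the point $0$ occurs among
$X_1,\dots,X_{n_i}$. Let $A_i$ be the set of labels of level $i$ that do not
occur there; it contains all the absent ones. On the sample, $g_{i,A_i}$ errs
only at $0$, and its empirical risk is less than $1/n_i$. If
$A\not\subset A_i$, the empirical risk of $g_{i,A}$ is at least $1/n_i$. Every
other member of $G_{n_i}$ errs more at $0$ than $g_{i,A_i}$ does. So
$g_{i,A_i}$ is the unique minimizer, and
\begin{equation}\label{eq:risk}
L(\hg_{n_i})\ge|A_i|\,\frac{p_i}{2J_i}\Bigl(\frac{B_{n_i}}{y_i}-1\Bigr)
\ge\frac{\eta^{1/s'}}{8}\,\frac{|A_i|}{J_i}.
\end{equation}

\emph{Case 1: \eqref{eq:A} fails.} There is $c>0$ such that $v_n\ge cw_n$
infinitely often. Choose the $n_i$ among these indices, with $v_{n_i}$
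strictly increasing. Take $\eta=1/4$ and $J_i=v_{n_i}-1$. There are at most
$2^{J_i+1}=2^{v_{n_i}}$ models of the first $i$ levels, which gives
\eqref{eq:patterns}. The probabilities \eqref{eq:absent} are bounded below by
some $c'>0$, and $J_i\to\infty$. Hence $|A_i|\ge c'J_i/2$ with probability
tending to one. By \eqref{eq:risk}, $L(\hg_n)$ does not tend to $L^*=0$ in
probability.

\emph{Case 2: \eqref{eq:A} holds, and the series in \eqref{eq:B} diverges for
some $c>0$.} Partition the integers $j$ into finite intervals according to the
value of $\lfloor\log_2B_{2^j}^{s'}\rfloor$. In an interval starting at $j_0$,
we have $w_{2^{j_0+h}}\ge2^{h-1-1/r}w_{2^{j_0}}$. As $w_n\to\infty$, this
interval contributes at most $C\exp(-c'w_{2^{j_0}})$ to the series, where
$c'=2^{-1-1/r}c$. The sum of these bounds must diverge over the intervals
with even value or over those with odd value. Keep such a family, and let the
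$n_i$ be the corresponding numbers $2^{j_0}$, omitting the first few. They
meet our requirements, and $\sum_i\exp(-c'w_{n_i})=\infty$.

Take $\eta=\min(c',1/4)$ and $J_i=1$. By \eqref{eq:absent} and the second
Borel--Cantelli lemma, infinitely many labels are absent almost surely. By
\eqref{eq:risk}, $\limsup_nL(\hg_n)>0$ almost surely.

It remains to check \eqref{eq:patterns}. Take $N=v_n+1\ge11$ points. At a
point with $x=0$, the values of $g(0)$ for which $l_g(0,y)<t$ form an
interval, so these points carry at most $4N+1$ patterns. Away from $0$, each
$g_{i,A}$ differs from $\phi$ at no more than one label, where its value is
determined by that label. So the other points carry at most $N+1$ patterns.
Finally $(4N+1)(N+1)\le2^{N-1}$ for $N\ge11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}(ii)]
We use Assouad's method (see \cite[Chapter 2]{Tsy}). As before, let
$p=B^{-s'}$ and $\rho=(v/n)^{r/(1+r)}\le p$. Let $(u,\epsilon)$ be one of the
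two pairs $(\rho/4,1)$ and $(p/4,\sqrt\tau)$. Put
\[
J=v-1,\qquad k=\lceil(4u)^{-1/r}\rceil,\qquad y=(2u)^{1/s},\qquad m=uB/y .
\]
Then $y\le1$ and $Bu^{1/s'}/2\le m\le1$.

For $\sigma\in\{-1,1\}^J$, use $J$ labels of duration $k$ and masses
$\pi_j=u(1+\sigma_j\epsilon)/J$. Define $Z_t$ as follows.
\begin{itemize}
\item If no mark is active, draw $Z_t=(j,B)$ with probability $m/J$ for each
label $j$, and $Z_t=(0,B)$ with probability $1-m$.
\item If exactly one mark is active and its label is $j$, let $Z_t=(j,y)$.
\item If several marks are active, let $Z_t=(0,B)$.
\end{itemize}
Since $\pi\le2u$, condition \eqref{eq:H} follows from \eqref{eq:marks} and the
choice of $y$. Let $G$ consist of $0$ and of the $2^J$ functions that take
values in $\{y,B\}$ on the labels and equal $B$ elsewhere. Then $|G|\le2^v$,
so $V(G)\le v$.

Predicting $z$ at label $j$ contributes
\[
\frac{e^{-\pi}u}{Jy}\bigl(|z-B|+(1+\sigma_j\epsilon)|z-y|\bigr)
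\]
to the risk. Projecting $z$ onto $[y,B]$ does not increase this quantity. On
$[y,B]$ it is affine, with slope $e^{-\pi}u\sigma_j\epsilon/(Jy)$. In
particular $L_G^*=L^*$. Put $\widehat\sigma_j=1$ if
$\widetilde g_n(j)\le(y+B)/2$, and $\widehat\sigma_j=-1$ otherwise. Since
$B-y\ge B/2$ and $\epsilon m\le1$,
\begin{equation}\label{eq:assouad}
\min\{1,L(\widetilde g_n)-L_G^*\}
\ge\frac{\epsilon m}{8J}\sum_{j=1}^J
\mathbf 1\{\widehat\sigma_j\ne\sigma_j\}.
\end{equation}

The sample is a function of the marks born at $n+k-1$ consecutive times and of
auxiliary variables whose law does not depend on $\sigma$. Flipping $\sigma_j$
changes only the Poisson counts of label $j$. Their total mean is
$\mu(1\pm\epsilon)$, where
\[
\mu=\frac{(n+k-1)u}{kJ}\le1+\frac nv(4u)^{1+1/r}.
\]
For both choices of $(u,\epsilon)$ we have $\mu\epsilon^2\le2$. The Hellinger
affinity between the two laws of the counts is
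$\exp\{-\mu(1-\sqrt{1-\epsilon^2})\}\ge e^{-2}$. By Le Cam's inequality, the
two error probabilities of any test sum to at least half the squared affinity,
hence to at least $e^{-4}/2$.

Averaged over $\sigma$, the expectation of the right side of
\eqref{eq:assouad} is therefore at least $c\,\epsilon Bu^{1/s'}$. This is at
least $c\tau^{1/\theta}$ for the first choice of $(u,\epsilon)$, and at least
$c\tau^{1/2}$ for the second. We take the first if $\theta\ge2$ and the second
otherwise.
\end{proof}

\end{document}
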